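# Combining Pattern Databases for Goal-Probability Maximization under a Shared Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattern databases (PDBs) for goal-probability maximization (MaxProb) may be multiplied if their patterns are weakly orthogonal or independent. This product is regarded as the counterpart of the sum in classical planning. Yet when the patterns share a budget, it lets each of them spend all of it. Here we show that the product is the counterpart of the *maximum*, and that the same conditions on the patterns support much stronger combinations. For a single budget and outcome-independent action costs, we read each PDB as a cost distribution and draw independently from these distributions. In this way additive PDBs, post-hoc optimization and optimal non-negative cost partitioning all become admissible MaxProb heuristics. With zero-cost actions allowed, integer post-hoc optimization gives the best possible rule among those that see only the table entries of the current state, the action costs, and which patterns pay for which actions. It dominates the product and can be exponentially smaller. For subtasks that interact only through the budget, we determine its worst-case error exactly.

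## Introduction

Heuristic search for MaxProb (Kolobov et al. 2011; Steinmetz, Hoffmann, and Buffet 2016) relies on upper bounds on the probability of reaching the goal. Klößner et al. (2021) obtain such bounds from pattern databases, and show that the values of several PDBs may be multiplied if the patterns are *weakly orthogonal* or *independent*. Subsequent work improved pattern selection (Klößner et al. 2022b). It also brought additivity and cost partitioning to the different objective of expected cost (Klößner and Hoffmann 2021; Klößner et al. 2022a; Klößner, Seipp, and Steinmetz 2023). To our knowledge, minima and products remain the only published ways to combine MaxProb PDBs.

Many MaxProb tasks are difficult because a resource runs out. Of the 27 domains for which Klößner et al. (2021) tabulate results, 17 involve a consumed budget or resource. Weakly orthogonal patterns need not be disjoint, so all of them may contain the budget variable. Their product then misses the competition for that budget: if each of a hundred jobs is affordable by itself, it equals 1. Classical additive heuristics (Felner, Korf, and Hanan 2004; Haslum et al. 2007) capture this competition, and can prune states whose cheapest plan exceeds the budget (Steinmetz, Hoffmann, and Buffet 2016). Used in that way, however, they return only 0 or 1.

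Here we ask *what the best admissible combination of these PDBs is when they share a budget*. We consider one budget, non-negative integer costs that do not depend on the outcome, and collections that are weakly orthogonal, or independent apart from the budget.

For a fixed state, a PDB's entries increase with the remaining budget, so they form the distribution function of a random cost $X_i$. With the $X_i$ drawn independently, the product at budget $b$ is $\Pr[\max_i X_i\le b]$. We show that the maximum can be replaced by stronger classical combinations.

- The integer version of post-hoc optimization (Pommerening, Röger, and Helmert 2013) is admissible (Theorem 2). In particular, PDBs that pay for disjoint sets of actions can be *convolved*. This needs no new tables.
- No admissible rule does better if it reads only the table entries of the current state, the action costs, and which patterns pay for which actions (Theorem 3). The rule is required to work on tasks with zero-cost actions too.
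- Optimal non-negative cost partitioning (Katz and Domshlak 2010) is admissible when applied to cost quantiles, even though the partition is chosen *after* the random draw (Theorem 4). This can be exponentially better than every fixed partition (Theorem 5).
- If $k$ subtasks interact only through the budget and the goal probability is $\theta$, convolution returns at most $\theta\sum_{j<k}\ln^j(1/\theta)/j!$. This is tight, whereas for $k\ge2$ the product can be 1 however small $\theta$ is (Theorem 6).

The admissibility results follow from one bound, which evaluates any set of disjunctive landmarks over the PDBs as a volume (Theorem 1). The optimal rule is #P-hard to evaluate, and we give efficient relaxations that still dominate the product. Our contribution is theoretical, and we report no experiments.

Several earlier ideas are related. Mirkis and Domshlak (2013) divide a budget among abstractions in deterministic oversubscription planning. In stochastic routing, Niknami and Samaranayake (2016) convolve the travel time of a fixed path with an optimal on-time probability. For subtasks executed in a fixed order, our convolution bound is an instance of a standard lemma on sequential stochastic domination (Doerr 2018, Lemma 8.8). Product bounds for interleaved components are known in verification (Kwiatkowska et al. 2013; Mertens, Quatmann, and Katoen 2025). Our setting combines adaptive interleaving, shared actions and variables, and many cost functions at once. We handle it with a separately concave potential, a tool from the theory of bi-martingales (Aumann and Hart 1986).

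## Preliminaries

We follow the notation of Klößner et al. (2021). A probabilistic SAS$^+$ task $\Pi$ has finite-domain variables $\mathbb V$, actions $\mathcal A$, an initial state and a goal. Each action has a precondition and a probability distribution over effects. Goals, preconditions and effects are partial assignments. The task induces an MDP with states $\mathcal S$ and transition function $\mathcal T$. A *path* is a finite sequence of consecutive transitions of positive probability.

The maximal goal probability $\mathcal V^*$ is the limit of value iteration. The iterates $\mathcal V_n$ equal 1 on goal states. On other states, $\mathcal V_0(s)=0$ and $\mathcal V_{n+1}(s)=\max_a\sum_t\mathcal T(s,a,t)\mathcal V_n(t)$. Such maxima range over the applicable actions and are 0 if there are none. A heuristic $h$ is *admissible* if $h\ge\mathcal V^*$.

The projection onto a *pattern* $V\subseteq\mathbb V$ is an MDP with transition function $\mathcal T_V$, and its goal probabilities define the PDB heuristic $h^V$. Goal states project to abstract goal states. If $a$ is applicable in $s$, then it is applicable in $s|_V$, and the projection of the successor has distribution $\mathcal T_V(s|_V,a,\cdot)$.

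An action *affects* $V$ if it has a non-loop transition in the projection. It is *fully stochastic* on $V$ if it leads from some abstract state to two distinct other abstract states. A collection of patterns is

- *orthogonal* if each stochastic action affects at most one pattern;
- *weakly orthogonal* if each action is fully stochastic on at most one pattern;
- *independent* if the patterns are disjoint and, for each state and applicable action, the projections of the successor are mutually independent.

Orthogonality implies weak orthogonality, as does the syntactic test of Klößner et al. (2021).

Let $B$ be a budget and $c:\mathcal A\to\{0,\dots,B\}$ a cost function. The *budgeted task* has an additional variable $\beta$ with domain $\{0,\dots,B\}$, which does not occur in the goal. Each action $a$ has one copy for every $x\in\{c(a),\dots,B\}$. The copy requires $\beta=x$, and all its effects set $\beta$ to $x-c(a)$. We write the states of this task as $(s,b)$.

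Throughout, $\mathcal C=\{W_1,\dots,W_k\}$ is a collection of patterns of the budgeted task, and $V_i:=W_i\setminus\{\beta\}$. The multiplicative heuristic is $h_{\rm mul}(s,b):=\prod_i h^{W_i}(s,b)$. The cost that pattern $i$ *pays* for $a$ is

$$c_i(a):=\begin{cases}c(a)&\text{if }\beta\in W_i\text{ and }a\text{ affects }V_i,\\0&\text{otherwise.}\end{cases}$$

We write $S_a:=\{i\mid c_i(a)>0\}$. Cost functions extend to paths by summation.

**Definition 1 (Separability)** *$\mathcal C$ is* separable *if it is weakly orthogonal in the budgeted task, or if $V_1,\dots,V_k$ are independent in $\Pi$.*

Our running example has two couriers, each with one parcel to deliver. A courier can try a short road once, at cost 1. This delivers the parcel with probability 0.8, and otherwise reveals that the road is blocked. A toll road, at cost 2, is always available and always succeeds. Pattern $W_i$ consists of $\beta$ and the variables of courier $i$. The two patterns are weakly orthogonal. For budgets $0,1,2$, each PDB assigns the values $0,\,0.8,\,1$ to the initial state.

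## Landmarks over MaxProb PDBs

We first allow a projection to be solved for other targets and costs. Let $G$ be a set of abstract states over $V_i$, let $d:\mathcal A\to\mathbb R_{\ge0}$, and let $x\in\mathbb R$. We denote by $F_i^{G,d}(\sigma,x)$ the maximal probability of reaching $G$ from $\sigma$ at $d$-cost at most $x$. Formally, it is the limit of the non-decreasing sequence given by $F_0\equiv0$ and

$$F_{n+1}(\sigma,x)=\begin{cases}1&\text{if }\sigma\in G,\ x\ge0,\\ \max_a\sum_\tau\mathcal T_{V_i}(\sigma,a,\tau)\,F_n(\tau,x-d(a))&\text{otherwise.}\end{cases}\tag{1}$$

By induction, $F_i^{G,d}$ is non-decreasing in $x$ and vanishes for $x<0$. Passing to the limit in (1) gives, for all $\sigma$, $x$ and applicable $a$,

$$\sum_\tau\mathcal T_{V_i}(\sigma,a,\tau)\,F_i^{G,d}(\tau,x-d(a))\le F_i^{G,d}(\sigma,x).\tag{2}$$

We omit $G$ when it is the set $G_i$ of abstract goal states. Ordinary PDBs are a special case. Let $N_i$ be the set of all finite sums of values of $c_i$, with repetition, including 0.

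**Lemma 1** *For $x\in\{0,\dots,B\}$, we have $h^{W_i}(s,x)=F_i^{c_i}(s|_{V_i},x)$. If moreover $x\notin N_i$, then $h^{W_i}(s,x)=h^{W_i}(s,x-1)$.*

*Proof.* If $\beta\notin W_i$, value iteration on the projection is (1) with $d=0=c_i$. If $\beta\in W_i$, it is (1) with $d=c$, since an unaffordable action contributes 0. In this case $c$ and $c_i$ differ only on actions that do not affect $V_i$. Such an action contributes $F_n(\sigma,x-d(a))\le F_n(\sigma,x)$. As the iterates are non-decreasing, these actions can be deleted without changing any iterate, whatever their costs.

For the second claim, $F_n(\sigma,x)=F_n(\sigma,x-1)$ holds for $d=c_i$ and all integers $x\notin N_i$, by induction on $n$. Indeed, $x\neq0$, so the same case of (1) applies to $x$ and $x-1$, and $x-c_i(a)\notin N_i$ for every $a$. □

A *query* to pattern $i$ is a triple $q=(G,d,x)$ with $0\le d\le c_i$. Its *value* in $s$ is $h_i(s,q):=F_i^{G,d}(s|_{V_i},x)$. A path $\pi$ of $\Pi$ *satisfies* $q$ if its last state projects into $G$ and $d(\pi)\le x$.

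**Definition 2 (Landmark)** *A* landmark *of $(s,b)$ is a tuple $\ell=(\ell_1,\dots,\ell_k)$, with one query for each pattern, such that every path from $s$ to a goal state of cost at most $b$ satisfies at least one $\ell_i$.*

A pattern can be left out of a landmark by choosing $G=\emptyset$.

We evaluate a set $\mathcal L$ of landmarks by drawing one uniform number $u_i$ per pattern, and regarding a query to that pattern as met if its value is at least $u_i$. For functions $p_1,\dots,p_k:\mathcal L\to[0,1]$, define

$$\Phi(p_1,\dots,p_k):=\operatorname{vol}\{u\in(0,1]^k\mid\forall\ell\in\mathcal L\ \exists i:u_i\le p_i(\ell)\}.$$

This set is closed in $(0,1]^k$, so it is measurable even for infinite $\mathcal L$.

**Lemma 2** *$\Phi$ is non-decreasing and concave in each argument when the others are fixed.*

*Proof.* Fix $i$ and the coordinates $u_j$ with $j\ne i$. Let $\mathcal L'$ contain those $\ell$ with $u_j>p_j(\ell)$ for all $j\neq i$. This set does not depend on $p_i$. The permitted values of $u_i$ form an interval of length $\inf_{\ell\in\mathcal L'}p_i(\ell)$, where the empty infimum is 1. This length is non-decreasing and concave in $p_i$. By Fubini's theorem, $\Phi$ is its integral over the other coordinates. □

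**Theorem 1** *Let $\mathcal C$ be separable, and let $\mathcal L$ be any set of landmarks of $(s,b)$. Then*

$$\mathcal V^*(s,b)\le\operatorname{vol}\{u\in(0,1]^k\mid\forall\ell\in\mathcal L\ \exists i:u_i\le h_i(s,\ell_i)\}.$$

*Proof.* For a path $\pi$ from $s$ to $t$ and a landmark with $\ell_i=(G,d,x)$, let

$$p_i^\pi(\ell):=F_i^{G,d}(t|_{V_i},\,x-d(\pi)).$$

The claimed bound is $\Phi(p^\pi)$ for the empty path.

Let $a$ be applicable in $t$, with $c(\pi)+c(a)\le b$. Let $t'$ be the random successor, and let $p'$ be the tuple of functions for the path extended by $a$ and $t'$. We first show

$$\mathbb E[\Phi(p')]\le\Phi(p^\pi).\tag{3}$$

Each $p_i'$ is determined by $t'|_{V_i}$, and (2) gives $\mathbb E[p_i']\le p_i^\pi$ pointwise.

If the $V_i$ are independent, so are the $p'_i$. By Lemma 2, we can apply Jensen's inequality to one argument at a time, obtaining

$$\mathbb E[\Phi(p')]\le\Phi(\mathbb E[p_1'],\dots,\mathbb E[p_k'])\le\Phi(p^\pi).$$

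If $\mathcal C$ is weakly orthogonal, consider the copy of $a$ that applies in $(t,b-c(\pi))$. Choose $j$ such that this copy is not fully stochastic on any $W_i$ with $i\ne j$. We claim that $p_i'\le p_i^\pi$ for every outcome and every $i\neq j$. Put $\sigma=t|_{V_i}$.

If $a$ has only one successor from $\sigma$, then $p_i'=\mathbb E[p_i']$ and the claim holds. Otherwise the copy has exactly two successors in the projection onto $W_i$, and one of them is a self-loop. Hence $\beta\notin W_i$ or $c(a)=0$. In both cases $c_i(a)=0$, so $d(a)=0$ in every query to pattern $i$. The self-loop therefore leaves $p_i^\pi$ unchanged. If it has probability $r<1$ and the other successor of $\sigma$ is $\tau$, then (2) gives, for all $y$,

$$rF_i^{G,d}(\sigma,y)+(1-r)F_i^{G,d}(\tau,y)\le F_i^{G,d}(\sigma,y).$$

Thus $F_i^{G,d}(\tau,y)\le F_i^{G,d}(\sigma,y)$, which proves the claim. By monotonicity, we may now replace each $p_i'$ with $i\ne j$ by the constant $p_i^\pi$. Jensen's inequality and monotonicity in argument $j$ then give (3).

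Finally, we show by induction on $n$ that

$$\mathcal V_n(t,b-c(\pi))\le\Phi(p^\pi)$$

for every path $\pi$ from $s$ to any $t$ with $c(\pi)\le b$. If $t$ is a goal state, then $\pi$ satisfies a query of each landmark. So for each $\ell$ some $p_i^\pi(\ell)$ equals 1, and $\Phi(p^\pi)=1$. If $t$ is not a goal state, the case $n=0$ is trivial. The induction step follows by applying the hypothesis to the successors and using (3) for each action. Taking the empty path and letting $n\to\infty$ proves the theorem. □

The product corresponds to the $k$ landmarks that consist of the single query $(G_i,c_i,b)$. For these, the set in Theorem 1 is a box of volume $h_{\rm mul}(s,b)$.

Other landmarks help even without costs. Suppose a truck must cross a network in which each road, when first tried, turns out permanently clear or blocked. Take the status of each road as a pattern. None contains a goal variable, so their product is 1. But every cut of the network gives the landmark "one of these roads is clear". The resulting volume is the probability that a clear route exists.

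It is essential that a landmark has only one query per pattern. Consider a fair coin after which the goal is reached on either side. "Heads or tails" holds on every goal path, and both queries have value $1/2$. Comparing both with the same $u_i$ would give the inadmissible bound $1/2$.

## Additive MaxProb PDBs

We now use Theorem 1 to transfer the classical combination methods to MaxProb.

### Post-Hoc Optimization

The *row* of pattern $i$ in $s$ is the sequence $h^{W_i}(s,0),\dots,h^{W_i}(s,B)$. For $u_i\in(0,1]$, let $X_i$ be the least $x\in\{0,\dots,B\}$ with $h^{W_i}(s,x)\ge u_i$, or $B+1$ if there is none. Then

$$X_i\le x\iff u_i\le h^{W_i}(s,x)\qquad(x=0,\dots,B).\tag{4}$$

For uniform $u$, the $X_i$ are independent and have the rows as their distribution functions. In particular,

$$h_{\rm mul}(s,b)=\Pr[\max\nolimits_iX_i\le b].$$

Note that $X_i$ need not be the cost distribution of any policy. In the running example it is 1 with probability 0.8 and 2 otherwise, although a courier who finds the road blocked pays 3 in total.

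**Definition 3 (Post-Hoc Heuristic)** *For $x\in\mathbb N_0^k$, let*

$$\operatorname{pho}(x):=\min\Big\{\sum_ac(a)y_a\ \Big|\ y\in\mathbb N_0^{\mathcal A},\ \sum_ac_i(a)y_a\ge x_i\text{ for all }i\Big\},$$

*with $\min\emptyset=\infty$. The* post-hoc heuristic *is $h_{\rm pho}(s,b):=\Pr[\operatorname{pho}(X_1,\dots,X_k)\le b]$.*

The function $\operatorname{pho}$ is the post-hoc optimization program of Pommerening, Röger, and Helmert (2013), written with integer action counts.

**Theorem 2** *If $\mathcal C$ is separable, then $\mathcal V^*\le h_{\rm pho}\le h_{\rm mul}$.*

*Proof.* Since $c_i\le c$, we have $\operatorname{pho}(x)\ge\max_ix_i$, which gives the second inequality.

For each $x\in\{0,\dots,B+1\}^k$ with $\operatorname{pho}(x)>b$, define $\ell^x$ by $\ell^x_i=(G_i,c_i,x_i-1)$. A goal path $\pi$ that satisfies none of these queries has $c_i(\pi)\ge x_i$ for all $i$. Its action counts are then feasible for $\operatorname{pho}(x)$, so $c(\pi)>b$. Hence $\ell^x$ is a landmark of $(s,b)$.

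Apply Theorem 1 to these landmarks. Suppose $u$ yields a vector $X$ with $\operatorname{pho}(X)>b$. By Lemma 1 and (4), $h_i(s,\ell_i^X)<u_i$ whenever $X_i\ge1$. If $X_i=0$, the query has value $0<u_i$. So $u$ lies outside the set in Theorem 1, whose volume is therefore at most $h_{\rm pho}(s,b)$. □

If no action is paid for by two patterns, then $\sum_ic_i\le c$ and so $\operatorname{pho}(x)\ge\sum_ix_i$. We obtain the MaxProb counterpart of additive PDBs.

**Corollary 1** *If $\mathcal C$ is separable and $|S_a|\le1$ for all $a$, then the* convolution *$h_{\rm conv}(s,b):=\Pr[\sum_iX_i\le b]$ satisfies $\mathcal V^*\le h_{\rm pho}\le h_{\rm conv}\le h_{\rm mul}$.*

In the initial state of the running example, the values are as follows.

| Budget $b$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $h_{\rm mul}$ | 0.64 | 1 | 1 | 1 |
| $h_{\rm conv}=h_{\rm pho}$ | 0 | 0.64 | 0.96 | 1 |
| $\mathcal V^*$ | 0 | 0.64 | 0.8 | 1 |

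The canonical heuristics of Klößner et al. (2021) minimize the product over the maximal (weakly) orthogonal subcollections of an arbitrary collection. Replacing each product by $h_{\rm pho}$ gives an admissible heuristic that dominates them and uses the same tables.

### Optimality

We next show that nothing more can be extracted from this information. The *signature* of $\mathcal C$ is the set $\Sigma:=\{(c(a),S_a)\mid c(a)>0\}$. A *combination rule* is any function of the signature, the $k$ rows of a state, and the remaining budget. It is *sound* if it is admissible for every budgeted task and every orthogonal collection. The minimum, the product and $h_{\rm pho}$ are sound rules.

**Theorem 3** *For every budgeted task, collection and state $(s,b)$, every sound combination rule returns at least $h_{\rm pho}(s,b)$.*

*Proof.* We construct a task with an orthogonal collection and a state $s'$ that have the given signature and rows, and for which $\mathcal V^*(s',b)\ge h_{\rm pho}(s,b)$.

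For each $i$, take a counter $v_i$ with domain $\{?,0,\dots,B+1\}$ and a bit $z_i$. The patterns are $\{v_i,z_i,\beta\}$. In $s'$, all counters are $?$ and all bits are 0. The goal requires all counters to be 0. There are two kinds of actions.

- The action $\mathit{draw}_i$ has cost 0, requires $v_i={?}$, and sets $v_i$ according to the distribution of $X_i$.
- For each $(\gamma,S)\in\Sigma$, the deterministic action $\mathit{work}_{\gamma,S}$ has cost $\gamma$. For all $i\in S$, it requires $v_i\neq{?}$, replaces $v_i$ by $\max(0,v_i-\gamma)$, and flips $z_i$. It is encoded by one SAS$^+$ action for each assignment to these variables.

Only the draws are stochastic, and each affects only its own pattern, so the collection is orthogonal. Because of the bits, every instance of $\mathit{work}_{\gamma,S}$ is paid for by exactly the patterns in $S$. The signature is therefore $\Sigma$.

In projection $i$, reaching the goal requires drawing a value $x$ and reducing it to 0. This costs at least $x$, and can be done at cost exactly $x$ if $x\in N_i$. By Lemma 1, every value $x\le B$ drawn with positive probability belongs to $N_i$. The value $B+1$ is never affordable. The entry for budget $x$ is thus $\Pr[X_i\le x]$, so the rows are the given ones.

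In the full task, execute all draws, and call the result $x$. If $\operatorname{pho}(x)\le b$, take an optimal solution $y$, and execute $\mathit{work}_{c(a),S_a}$ exactly $y_a$ times for each original action $a$ of positive cost. This reaches the goal within the budget. The policy succeeds with probability $h_{\rm pho}(s,b)$, so a sound rule must return at least that value on this input. □

The construction uses zero-cost actions and may be exponentially large. The theorem does not limit methods that use further information, such as the abstract transitions. We turn to such a method next.

### Cost Partitioning

A *cost partition* is a tuple $d=(d_1,\dots,d_k)$ of real-valued cost functions with $0\le d_i\le c_i$ and $\sum_id_i\le c$. The role of the classical abstract goal distance is played by the quantile

$$Q_i^{d_i}(s,u_i):=\inf\{x\in\mathbb R\mid F_i^{d_i}(s|_{V_i},x)\ge u_i\}\in[0,\infty].$$

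This is the budget that projection $i$ needs, under costs $d_i$, to succeed with probability at least $u_i$.

**Definition 4 (Quantile Cost Partitioning)** *For a non-empty set $\mathcal D$ of cost partitions, let*

$$h_{\mathcal D}(s,b):=\operatorname{vol}\Big\{u\in(0,1]^k\ \Big|\ \sup_{d\in\mathcal D}\sum_iQ_i^{d_i}(s,u_i)\le b\Big\}.$$

*We write $h_{\rm ocp}$ if $\mathcal D$ contains all cost partitions.*

The supremum is inside the volume, so each draw $u$ may use its own partition. This could be expected to break admissibility: an outcome that is cheap under one cost function can be expensive under another, yet all cost functions of a pattern are evaluated at the same level $u_i$.

**Theorem 4** *If $\mathcal C$ is separable, then $h_{\mathcal D}$ is admissible for every $\mathcal D$.*

*Proof.* For each $d\in\mathcal D$ and $x\in\mathbb R^k$ with $\sum_ix_i>b$, consider the queries $(G_i,d_i,x_i)$. A goal path $\pi$ satisfying none of them has $c(\pi)\ge\sum_id_i(\pi)>b$. They therefore form a landmark.

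For these landmarks, $u$ lies outside the set in Theorem 1 exactly if there are such $d$ and $x$ with $F_i^{d_i}(s|_{V_i},x_i)<u_i$ for all $i$. In that case, monotonicity gives $Q_i^{d_i}(s,u_i)\ge x_i$, so the quantiles sum to more than $b$. Conversely, if the quantiles for some $d$ sum to more than $b$, choose reals $x_i<Q_i^{d_i}(s,u_i)$ whose sum still exceeds $b$. These satisfy $F_i^{d_i}(s|_{V_i},x_i)<u_i$. Hence the sets in Theorem 1 and Definition 4 coincide. □

On deterministic tasks the quantiles do not depend on $u$. There, $h_{\rm ocp}$ prunes exactly the states in which optimal non-negative cost partitioning exceeds the budget.

## Relation to the Multiplicative Heuristic

The gain over the product can be exponential, even if the product may use much larger patterns.

Consider $n$ groups of $m$ items. Each item is a variable with values *unknown*, *dirty* and *clean*. Initially all items are unknown, and the goal is to have all of them clean. Inspecting an unknown item costs 0 and makes it dirty with probability $1/4$, and clean otherwise. Washing a group costs 1, has no precondition, and makes all its items clean. Let $\mathcal C$ be the orthogonal collection of all patterns $\{v,\beta\}$, where $v$ is an item.

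**Theorem 5** *In the initial state of these tasks, the following hold.*

*(a) Let $m=1$, let $n$ be a multiple of 8, and let $b=B=n/8$. Then $h_{\rm conv}=\mathcal V^*\le e^{-n/32}$, whereas every PDB containing at most $n/8$ items has value 1.*

*(b) Let $n=2$ and $b=B=1$. Then $h_{\rm ocp}=h_{\rm pho}=\mathcal V^*\le2(3/4)^m$, whereas $h_{\rm mul}=1$ and $h_{\{d\}}\ge1/2$ for every single cost partition $d$.*

*Proof.* Each $X_i$ is 1 with probability $1/4$ and 0 otherwise, and $\operatorname{pho}(X)$ counts the groups containing an item with $X_i=1$. Inspecting all items and then washing the groups with a dirty item succeeds with probability $h_{\rm pho}$. By Theorem 2, $\mathcal V^*=h_{\rm pho}$.

In (a), $\operatorname{pho}(X)=\sum_iX_i$ has mean $n/4$. Hoeffding's (1963) inequality bounds $\Pr[\sum_iX_i\le n/8]$ by $e^{-2n/64}$. A projection with at most $n/8$ items can afford to wash all of them.

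In (b), $\operatorname{pho}(X)\le1$ requires that $X$ vanishes on some group, which has probability at most $2(3/4)^m$. Each projection can afford its wash, so $h_{\rm mul}=1$. The quantile $Q_i^{d_i}$ is 0 for $u_i\le3/4$, and otherwise equals item $i$'s share of the cost of washing its group. The supremum of their sum is thus $\operatorname{pho}(X)$, giving $h_{\rm ocp}=h_{\rm pho}$. For a fixed partition the shares total at most 2, so the sum has mean at most $1/2$. By Markov's inequality, it exceeds 1 with probability at most $1/2$. □

Convolution also has an accuracy guarantee. Call $\mathcal C$ a *decomposition* if every $W_i$ contains $\beta$, the $V_i$ partition $\mathbb V$, and each action of $\Pi$ mentions variables of only one $V_i$. The subtasks then interact only through the budget, and Corollary 1 applies. Define $\Gamma_k(0):=0$ and

$$\Gamma_k(\theta):=\theta\sum_{j=0}^{k-1}\frac{\ln^j(1/\theta)}{j!}\qquad(0<\theta\le1).$$

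**Theorem 6** *If $\mathcal C$ is a decomposition, then $\mathcal V^*\le h_{\rm conv}\le\Gamma_k(\mathcal V^*)$. For all $k\ge2$, $\theta\in(0,1)$ and $\epsilon>0$, there are a task, a decomposition and a state with*

$$\mathcal V^*=\theta,\qquad h_{\rm mul}=1,\qquad h_{\rm pho}=h_{\rm conv}\ge\Gamma_k(\theta)-\epsilon.$$

*Proof.* The variables $-\ln u_i$ are independent and exponentially distributed with mean 1. The tail formula for their Erlang-distributed sum gives $\Pr[\prod_iu_i\le\theta]=\Gamma_k(\theta)$.

Let $x\in\mathbb N_0^k$ with $\sum_ix_i\le b$. Solving the subtasks in turn, each by an optimal policy for budget $x_i$, shows $\mathcal V^*(s,b)\ge\prod_ih^{W_i}(s,x_i)$. By (4), the event $\sum_iX_i\le b$ therefore implies

$$\prod_iu_i\le\prod_ih^{W_i}(s,X_i)\le\mathcal V^*(s,b).$$

This proves the upper bound.

For tightness, let $m\ge1$ and $b=B=(k-1)m$. Each subtask permits one attempt, using one of $m+1$ actions. Action $x\in\{0,\dots,m\}$ costs $x$ and succeeds with probability $\theta^{1-x/m}$. Any failure is fatal, so a policy is described by the costs $x_1,\dots,x_k$ that it chooses as long as all attempts succeed. Its goal probability is $\theta^{k-\sum_ix_i/m}\le\theta$, with equality for $(0,m,\dots,m)$. Each projection can afford cost $m$, so $h_{\rm mul}=1$. Each subtask has an action of cost 1, so $\operatorname{pho}$ is the sum.

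Put $z_i=\ln u_i/\ln\theta$. Then $X_i=\lceil m(1-\min(z_i,1))\rceil$, and so

$$\sum_iX_i\le km-m\sum_i\min(z_i,1)+k.$$

If $u\in(0,1)^k$ and $\prod_iu_i<\theta$, then all $z_i$ are positive and their sum exceeds 1. Since $k\ge2$, also $\sum_i\min(z_i,1)>1$. Hence $\sum_iX_i\le b$ for all large $m$. These points $u$ have volume $\Gamma_k(\theta)$, and Fatou's lemma gives $\liminf_{m\to\infty}h_{\rm conv}\ge\Gamma_k(\theta)$. □

For a decomposition into a fixed number of subtasks, convolution thus overestimates by at most a factor polylogarithmic in $1/\mathcal V^*$. By Theorem 3, no sound combination rule has a better guarantee.

## Computing the Heuristics

The optimal rule is hard to evaluate in general.

**Theorem 7** *Computing $h_{\rm pho}$ is #P-hard, even for orthogonal patterns of size 2, costs in $\{0,1\}$, and $B=1$.*

*Proof.* Counting vertex covers, i.e., the models of a monotone 2-CNF formula, is #P-hard (Valiant 1979). We may assume that the graph has an edge and that no vertex lies on every edge, since the other cases are trivial. Use the washing task with one item for each of the $k$ vertices, and let inspections make an item dirty with probability $1/2$. For each edge, include one wash that cleans all items except its two endpoints.

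The vector $X$ is then uniform on $\{0,1\}^k$. We have $\operatorname{pho}(X)\le1$ exactly if $\{i\mid X_i=1\}$ misses some edge. With budget 1, the number of vertex covers is therefore $2^k(1-h_{\rm pho})$. □

There are two useful relaxations. The first evaluates sums and maxima as in series-parallel project networks (Martin 1965). An *additive expression* $E$ is a formula built from binary $+$ and $\max$ in which each of $x_1,\dots,x_k$ occurs exactly once, and in which no $S_a$ meets the indices of both operands of any $+$. For example, one can split $\mathcal C$ into groups within which no action is paid for twice, and take the maximum of the group sums. Let $h_E(s,b):=\Pr[E(X)\le b]$.

The second relaxation drops integrality. Let $\operatorname{lp}$ be the linear relaxation of $\operatorname{pho}$, and let $h_{\rm lp}(s,b):=\Pr[\operatorname{lp}(X)\le b]$.

**Theorem 8** *For every additive expression $E$, we have $h_{\rm pho}\le h_{\rm lp}\le h_E\le h_{\rm mul}$. Given the tables, $h_E(s,b)$ can be computed with $O(k(b+1)^2)$ arithmetic operations.*

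*Proof.* Let $y$ be feasible for $\operatorname{lp}(x)$. A subexpression with index set $I$ has value at most $\sum_{a:S_a\cap I\ne\emptyset}c(a)y_a$. For a leaf, this is its constraint. The bound is preserved by $\max$, and by $+$ because the two operands involve disjoint sets of actions. Hence $\max_ix_i\le E(x)\le\operatorname{lp}(x)\le\operatorname{pho}(x)$, which gives the inequalities.

The operands of each node are independent and non-negative. Their distributions on $\{0,\dots,b\}$ can therefore be combined bottom-up, by convolution for $+$ and by multiplying distribution functions for $\max$. □

The stronger bound $h_{\rm lp}$ can be approximated with one sample that is shared by the whole search. Let $M=|\mathcal S|(B+1)$, and note that $\ln M$ is polynomial in the size of the task.

**Theorem 9** *Let $\mathcal C$ be separable and $\epsilon,\delta\in(0,1)$. One can randomly construct a heuristic $\hat h\le h_{\rm mul}$ that solves at most $N=\lceil\ln(2M/\delta)/(2\epsilon^2)\rceil$ linear programs per state. With probability at least $1-\delta$, it satisfies*

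$$\mathcal V^*\le\hat h\le h_{\rm lp}+2\epsilon\,h_{\rm mul}$$

*in all states simultaneously.*

*Proof.* Draw $N$ independent uniform points of $(0,1]^k$ in advance. In a state with $h_{\rm mul}=0$, return 0. In any other state $(s,b)$, scale the points into the box $\prod_i(0,h^{W_i}(s,b)]$. Let $\hat p$ be the fraction of scaled points with $\operatorname{lp}(X)\le b$, and return $h_{\rm mul}\cdot\min(1,\hat p+\epsilon)$.

The box has volume $h_{\rm mul}$ and contains the event $\operatorname{lp}(X)\le b$, so $\hat p$ has mean $h_{\rm lp}/h_{\rm mul}$. By Hoeffding's inequality and a union bound, the probability that $\hat p$ is more than $\epsilon$ from its mean in any state is at most $2Me^{-2N\epsilon^2}\le\delta$. Outside this event, $h_{\rm lp}\le\hat h\le h_{\rm lp}+2\epsilon h_{\rm mul}$ everywhere. Theorems 2 and 8 give $\mathcal V^*\le h_{\rm lp}$. □

## Conclusion

Under the known conditions for multiplying MaxProb PDBs, patterns that share a budget can be treated as independent random costs. The product takes the maximum of these costs. Sums, post-hoc optimization and quantile cost partitioning are admissible as well, and integer post-hoc optimization is the best sound rule based on rows and signatures.

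Additive expressions use the existing tables and never weaken the product, so they are the natural first candidate for an implementation. Whether their accuracy repays the evaluation time has to be determined experimentally. Other open questions are how to choose small sets of cost partitions, and which rule is optimal when a pattern tracks several resources.
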